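# Bisection Search for Non-Stationary Nonparametric Dynamic Pricing with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of a finite inventory over $T$ periods when the demand function is unknown, nonparametric and time-varying. Regret is measured against the fully dynamic deterministic optimum. Let $V$ be a known bound on the total variation of demand, and let $W$ measure how closely a near-optimal clairvoyant can follow the seller's depletion plan (by default, a straight line). For one product with arbitrary nonincreasing demand, a bisection search over the shadow price has regret $\tilde O(T^{2/3}+V^{1/4}T^{3/4}+W)$ without knowing $W$. The standard analysis of dual gradient descent gives $\sqrt{TW}$ in place of $W$. This improvement fails for general networks: with two resources and cross-price effects, every policy has worst-case regret $\Omega(\sqrt{TW})$, even if it is told the current demand function. Curvature removes the obstruction. Consider a fixed network with smooth invertible demand, a convex demand range, strongly concave revenue, interior optimal prices, a consumption matrix of full row rank and planned rates bounded away from zero. There, a second heuristic has regret $O(\sqrt T+V^{1/3}T^{2/3}+\Phi)$, where $\Phi=O(W)$ charges deviations from the plan quadratically. Single-product lower bounds match the first rate up to logarithms and the second up to a constant.

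*Key words:* revenue management; pricing; nonparametric; non-stationary demand; inventory constraints; bisection search.

## 1. Introduction

A firm that sells a fixed stock over a season rarely knows its demand function, and that function rarely stays the same. Lei, Jasin and Sinha [19] address the first difficulty. They combine bisection with stochastic approximation and obtain $O(\sqrt T)$ regret for one product with stationary demand. They leave open the extensions to several products and to non-stationary demand. For the latter they identify a specific obstacle: the optimal price is no longer static, so it is unclear what a bisection should converge to.

Non-stationarity imposes two costs. The firm must keep learning the present demand, and it must ration its stock without knowing future demand. If nothing is known about the future, the second cost can be linear in $T$ [12]. In practice firms work with a *depletion plan*, which says how much stock should be gone by each date. We ask how accurate this plan must be.

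Our measure of accuracy, $W$, is small when some clairvoyant schedule earns nearly the optimal revenue while its *cumulative* depletion stays near the plan. Demand in an individual period may be far from average, and the plan need say nothing about prices.

**The proposed heuristics.** Although the optimal price moves, the optimal *shadow price* of inventory is constant over the season. Our first heuristic bisects on it. We obtain three results.

1. *One resource.* Any pricing method with dynamic regret $R$ for a known unit cost, on adaptively selected periods, yields regret $\tilde O(W+R+\sqrt T)$ with inventory (Theorem 1). For one product with nonincreasing demand and a known variation bound $V$, this is $\tilde O(T^{2/3}+V^{1/4}T^{3/4}+W)$.
2. *Two resources.* With general cross-price effects, no such bound is possible. Even for a seller who sees the current demand function, the minimax regret is $\Theta(\sqrt{TW})$ for $1\le W\le T/2$ (Theorem 2).
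3. *Networks with curvature.* Under Assumptions A1–A4 below, which are multiproduct analogues of those in [19], and with $V$ known, the regret is $O(\sqrt T+V^{1/3}T^{2/3}+\Phi)$ with no logarithmic factor (Theorem 3).

Theorem 4 shows that each term in the two bounds involving $V$ is necessary, already for one product.

To illustrate, suppose that a single product goes through $T^{1/5}$ identical demand cycles, each of variation $\Theta(1)$. With the straight-line plan, our first heuristic has regret $\tilde O(T^{4/5})$. A bound of the form $\sqrt{TW}$ gives $T^{9/10}$, and a bound that adds up per-period deviations from average demand is generally linear in $T$.

**Related literature.** For stationary demand, the deterministic benchmark is due to Gallego and van Ryzin [11], and Jasin [13] obtains logarithmic loss when demand is known. Nonparametric learning is studied in [5, 19, 27]. Chen and Gallego [8] learn a shadow price together with prices. Miao and Wang [23] obtain $\tilde O(\sqrt T)$ regret for networks with few dual updates, under assumptions similar to A1–A4. Variation budgets without inventory are studied in [4, 14, 16].

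Work that combines non-stationarity with resource constraints falls mainly into three groups. The first pays for the sum over periods of the distance to a reference distribution (Jiang et al. [15]; Liu et al. [20]). In our single-product model, $W$ is at most a constant times the corresponding sum and can be much smaller (Remark 1). The second uses a forecast of total demand [21] or a sample from each future distribution [2, 10, 28].

The third group, which is closest to our work, concerns pacing. Slivkins et al. [24] and Stradi et al. [26] compare with benchmarks that follow a spending plan. Balseiro et al. [3] obtain $O(\sqrt{PT})$ regret for inputs of period $P$. Braverman et al. [6] compete with any strategy whose spending is close to even pacing in earth mover's distance. They thus already measure deviations cumulatively, and they obtain a square-root dependence that is tight for their windowed benchmark. Their comparator need not be near-optimal. Ours is, so it is approximately supported by one shadow price, and bisection exploits this fact.

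We also use several standard tools: Exp3 on a price grid [1, 18], restarting [4], finite-difference gradients [17], hidden convexity [9], proximal regularization [22], and the orthogonal adversary of vector balancing [25].

**Remainder of this paper.** Section 2 gives the model. Section 3 states the heuristics and the results, and Section 4 proves Theorems 1–3. Section 5 concludes. The appendices prove Theorem 4 and three supporting lemmas.

## 2. Problem Formulation

### 2.1. Model setting

A firm sells $d$ products using $m$ resources over $T\ge2$ periods. The initial inventory $C$ is a vector of positive integers, each at most $T$. The consumption matrix $A\in\{0,1\}^{m\times d}$ has no zero column.

In period $t$ the firm posts $p_t\in\Omega_p=([0,1]\cup\{\infty\})^d$, where $\infty$ shuts off a product. At most one unit is then sold. The sales vector $D_t\in\{0,e_1,\dots,e_d\}$ has conditional mean $\lambda_t(p_t)$. The measurable functions $\lambda_1,\dots,\lambda_T$ are fixed in advance and unknown to the firm. A policy is *admissible* if it is non-anticipating and shuts off every product that it cannot supply. Policies may randomize.

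We also consider an *informed seller*, who is told $\lambda_t$ at the start of period $t$ but nothing about later periods.

For a vector of unit costs $\mu\ge0$, define (with $\infty\cdot0=0$)
$$r_t(p)=\langle p,\lambda_t(p)\rangle,\qquad c_t(p)=A\lambda_t(p),$$
$$g_t(p,\mu)=r_t(p)-\langle\mu,c_t(p)\rangle,\qquad q_t(\mu)=\sup_{p\in\Omega_p}g_t(p,\mu)\in[0,1].$$

The firm has a *plan* $\rho_1,\dots,\rho_T\in[0,1]^m$ with $\sum_t\rho_t=C$. The *linear plan* $\rho_t=C/T$ needs no forecast. Unmarked norms are Euclidean.

The following assumptions are needed for Theorem 3, but not for Theorem 1. Their constants are known and do not depend on $t$ or $T$.

**Modeling Assumptions**

**A1.** On $[0,1]^d$, $\lambda_t$ is twice continuously differentiable with uniformly bounded first and second derivatives, and $\|p-p'\|\le K\|\lambda_t(p)-\lambda_t(p')\|$.

**A2.** For all $p\in\Omega_p$, $r_t(p)=\phi_t(\lambda_t(p))$, where $\phi_t$ is $\sigma$-strongly concave on a convex set containing $\lambda_t(\Omega_p)$.

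**A3.** There is a known box $Q=[\underline p,\bar p]^d\subset(0,1)^d$ such that each $\lambda_t(Q)$ is convex. Problem (1) below is solved by prices $p_t^D\in Q$ whose distance from the boundary of $Q$ is at least a positive constant.

**A4.** $A$ has full row rank, and $\rho_{t,i}\ge\underline\rho>0$ for all $t,i$.

### 2.2. The stochastic and deterministic pricing problems

Let $J^\pi$ be the expected revenue of an admissible policy $\pi$. Let $\mathcal P_t$ be the closed convex hull of $\{(r_t(p),c_t(p)):p\in\Omega_p\}$. The deterministic problem is
$$J^D=\max\Big\{\sum_t r_t^\circ:\ (r_t^\circ,c_t^\circ)\in\mathcal P_t,\ \sum_tc_t^\circ\le C\Big\}.\tag{1}$$
Shutting off all products is strictly feasible, so there is a shadow price $\mu^*\ge0$ with
$$J^D=\sum_tq_t(\mu^*)+\langle\mu^*,C\rangle .$$
If $m=1$, then $\mu^*\le1$, because $q_t(\mu)=0$ for $\mu\ge1$. Under A4, $\|\mu^*\|_1\le1/\underline\rho$, because $J^D\le T$.

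### 2.3. Performance metric and measures of non-stationarity

The regret of $\pi$ is $\mathcal R^\pi=J^D-J^\pi$. Put $\ell_t(p)=q_t(\mu^*)-g_t(p,\mu^*)\ge0$. Then
$$\mathcal R^\pi=\mathbb E\sum_t\ell_t(p_t)+\mathbb E\Big\langle\mu^*,\,C-\sum_tAD_t\Big\rangle.\tag{2}$$
Both terms are nonnegative, so $J^D$ bounds the revenue of every admissible policy, even one that knows all the demand functions.

We say that demand has *variation at most* $V$, where $0\le V\le T$, if
$$\sum_{t<T}\sup_p\|\lambda_{t+1}(p)-\lambda_t(p)\|_1\le V.$$

A *schedule* is a feasible solution of (1) together with disposals $s_t\ge0$ such that $c_t^\circ+s_t\in[0,1]^m$ and $\sum_t(c_t^\circ+s_t)=C$. Disposal ensures that abundant inventory is not counted as a planning error. The *shortfall* of a schedule is $\Delta=J^D-\sum_tr_t^\circ$. Its deviations from the plan are
$$u_t=c_t^\circ+s_t-\rho_t,\qquad S_t=u_1+\dots+u_t,\qquad \bar S=\max_t\|S_t\|.$$
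Note that $S_0=S_T=0$, and that $\Delta=\sum_t\Delta_t$ with
$$\Delta_t=q_t(\mu^*)-r_t^\circ+\langle\mu^*,c_t^\circ+s_t\rangle\ \ge\ \langle\mu^*,s_t\rangle\ \ge\ 0.\tag{3}$$
Taking infima over schedules, we define
$$W=\inf\{\Delta+\bar S\},\qquad \Phi=\inf\Big\{\Delta+\sum_{t=1}^{T-1}\frac{\|S_t\|^2}{\min(t,T-t)^2}\Big\}.$$

**Remark 1.** Since $\|S_t\|\le\min\{\bar S,\sqrt m\min(t,T-t)\}$, comparison with an integral gives $\Phi\le4\sqrt m\,W$. For the linear plan we have two further bounds.

- If demand has a period $P$ that divides $T$, averaging over cycles gives a periodic optimal schedule. Hence $W\le\sqrt m\,P$.
- Let $d=m=1$, fix any demand function $\bar\lambda$, and put $\mathcal D=\sum_t\sup_p|\lambda_t(p)-\bar\lambda(p)|$. By duality, $J^D$ exceeds the deterministic value of $\bar\lambda$ by at most $\mathcal D$. Take the optimal static price mixture for $\bar\lambda$ and thin it in each period so that it sells at most $C/T$. It falls short of that value by at most $2\mathcal D$ and allows $S\equiv0$. Hence $W,\Phi\le3\mathcal D$, and in particular $W,\Phi\le\min\{3TV,T\}$.

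## 3. Main Results

### 3.1. Preliminary ideas

Take one resource, and suppose that the firm maximizes profit at a unit cost $\mu>\mu^*$. In every period it then sells no more, in expectation, than the optimal clairvoyant. So if sales run ahead of the plan by much more than $W+\sqrt T$, there is evidence that $\mu$ is too low. This comparison holds period by period, however demand changes.

Two difficulties remain. Learning errors can produce false evidence. Also, each test leaves an inventory imbalance that later demand may not allow us to undo. We therefore keep earlier trial costs as rungs of a ladder. The firm moves along the ladder to control its inventory, and it bisects only the gaps that it crosses often.

### 3.2. Heuristic #1: Ladder Bisection Search

Let $m=1$, and write $X_t=AD_t\in\{0,1\}$.

A *learner* is a pricing method for a fixed, known cost $\mu\in[0,1)$ and unlimited inventory. It is consulted in some of the periods, and the decision to consult it may depend on the past. It *has regret* $R$ if, for every such $\mu$ and every such selection, and given the history at its creation,
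$$\mathbb E\sum_{t\text{ selected}}\big[q_t(\mu)-g_t(p_t,\mu)\big]\le R.$$
An informed seller has a learner with $R\le1$.

**Ladder Bisection Algorithm (LBA).** Let $N=\lceil3\log_2T\rceil$. Run phases $j=0,1,\dots$ with thresholds $\Gamma_j=2^j\sqrt T$, until time or inventory runs out.

**Step 1: Initialization.** Start the phase with the rungs $\{0,1\}$ and stand on rung $0$. Every rung $\mu<1$ receives its own new learner with cost $\mu$. Rung $1$ shuts off all products. A *gap* is an interval between adjacent rungs.

**Step 2: Visiting a rung.** Let the current rung set prices until the sum of $X_t-\rho_t$ over this visit reaches $\Gamma_j$ in absolute value. If the sum is positive, move up one rung. If it is negative, move down one rung, or stay if at $0$.

**Step 3: Bisecting.** If the move crossed a gap of length $w$ for the $(2/w)$-th time, add the midpoint of that gap as a rung. After the $N$-th bisection, start the next phase. Otherwise return to Step 2.

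**Theorem 1.** *Let $m=1$. For every demand sequence, every plan and every learner with regret $R$,*
$$\mathcal R^{LBA}=O\big((W+R)\log^2T+\sqrt T\log T\big),$$
*with an absolute constant. LBA does not need to know $W$ or $R$.*

For example, an informed seller with the linear plan, facing demand whose period $P$ divides $T$, loses $\tilde O(P+\sqrt T)$ without knowing $P$. For unknown demand, Lemma 1 below supplies the learner.

**Corollary 1.** *Let $d=m=1$, let each $\lambda_t$ be nonincreasing, and let the variation bound $V$ be known. Then LBA can be run so that*
$$\mathcal R^{LBA}=O\big((T^{2/3}+V^{1/4}T^{3/4})\log^{5/2}T+W\log^2T\big).$$

### 3.3. The obstruction with two resources

One might hope that a multidimensional bisection extends Theorem 1 to all networks. No method can do so.

**Theorem 2.** *Let $1\le B\le T/2$.*

*(i) Let $d=m=2$, $A=I$ and $C=(T/4,T/4)$, with $T$ divisible by $4$ and the linear plan. For every policy of an informed seller there is a demand sequence with $W\le B$ on which the regret is $\Omega(\sqrt{TB})$. In this sequence each product's demand is nonincreasing in its own price, and $\mu^*=(\frac12,\frac12)$ may be revealed in advance.*

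*(ii) For any network and any plan with $\rho_{t,i}\ge\underline\rho>0$, an informed seller who knows that $W\le B$ can achieve regret $O(\sqrt{TB})$. The constant depends only on $m$ and $\underline\rho$.*

Part (ii) is the dual gradient argument of [3, 6], included to show that (i) is tight.

### 3.4. Heuristic #2: Anchored Stochastic Approximation

Under A1–A4, a small imbalance can be undone at a quadratic cost. Our second heuristic uses $O(\log T)$ epochs, which are short at both ends of the season. In the first half, each cost that it tries becomes an *anchor* that steadies later costs. In the second half, the anchors are released in reverse order, so that the cost responds more strongly to inventory as the deadline approaches.

Put $\Lambda=12/\underline\rho^2$ and $\mathcal M=[0,\Lambda]^m$. Let $L$ bound the norm of the Hessian of $g_t(\cdot,\mu)$ on $[0,1]^d$ for $\mu\in\mathcal M$. With $\kappa$ from Lemma 2, set
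$$\alpha=\min\Big\{\frac12,\frac{\sigma}{8LK^2}\Big\},\qquad\beta=\min\Big\{\frac\kappa{64},\frac1{m\Lambda^2}\Big\},\qquad\epsilon=\min\Big\{\frac{\beta\kappa}8,\frac{\underline\rho}{10}\Big\}.$$
Also let $\delta=\min\{\underline p,1-\bar p\}$ and $H=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, reading $T/0=\infty$.

**Tracking Subroutine.** $Track(\mu)$. Start at any $\hat p_0\in Q$. For $i=0,1,\dots$, let $H_i=\min\{H,\lceil(1+\alpha)^i\rceil\}$ and $\delta_i=\delta H_i^{-1/4}$, and do the following.

a. For $H_i$ periods, post $p_t=\hat p_i+\delta_i\zeta_t$, with $\zeta_t$ independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$.

b. Compute $\hat\nabla_i=\frac d{H_i\delta_i}\sum_t\langle p_t-A^\top\mu,D_t\rangle\zeta_t$ over these periods.

c. Let $\hat p_{i+1}$ be the projection of $\hat p_i+\hat\nabla_i/(2L)$ onto $Q$.

**Anchored Stochastic Approximation (ASA).**

**Step 1: Drawing the epochs.** Draw $\vartheta$ uniformly from $[0,1]$ and put $a_k=(2/\epsilon)(1+\epsilon)^{k+\vartheta}$. Let $J$ be the largest integer with $a_{J+1}\le T/2$. For $1\le k\le J$, set $b_k=\lceil a_k\rceil$ and $b_{2J+1-k}=T-b_k$. Epoch $k\in\{1,\dots,2J-1\}$ is $(b_k,b_{k+1}]$ and has length $n_k$. Sell nothing outside the epochs. (If $J<1$, then $T=O(1)$ and nothing is sold.)

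**Step 2: Setting the cost.** Let $Y_k=\sum_{t\le b_k}(AD_t-\rho_t)$. With $n_0=b_1$ and $\mu_0=0$, define for $1\le k\le2J$
$$\mathcal Q_k(\mu)=\beta\sum_{j=0}^{\min(k-1,\,2J-k)}n_j\|\mu-\mu_j\|^2,\qquad\mu_k=\arg\max_{\mu\in\mathcal M}\{\langle\mu,Y_k\rangle-\mathcal Q_k(\mu)\}.$$

**Step 3: Pricing.** If some resource has fewer than $n_k$ units left at the start of epoch $k$, stop selling for good. Otherwise run $Track(\mu_k)$ until the epoch ends.

**Theorem 3.** *Suppose that A1–A4 hold and the variation bound $V$ is known. Then*
$$\mathcal R^{ASA}=O\big(\sqrt T+V^{1/3}T^{2/3}+\Phi\big).$$
*An informed seller who replaces $Track$ by exact profit maximization over $Q$ has regret $O(\Phi+\log T)$. The constants depend only on $A$ and the constants in A1–A4. Neither policy needs to know $\Phi$.*

For stationary demand and the linear plan, $V=\Phi=0$, so the $O(\sqrt T)$ rate of [19] holds for these networks.

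### 3.5. Matching lower bounds

**Theorem 4.** *Let $d=m=1$, let $T$ be divisible by $4$, and use the linear plan. Let $0\le V\le T$ and $0\le B\le T\min\{V,1\}$. For every policy there are instances with $C\in\{T/4,T\}$ and variation at most $V$ such that, respectively:*

*(i) demand is nonincreasing, $W\le B$, and the regret is $\Omega(T^{2/3}+V^{1/4}T^{3/4}+B)$;*

*(ii) A1–A4 hold with absolute constants, $\Phi\le B$, and the regret is $\Omega(\sqrt T+V^{1/3}T^{2/3}+B)$.*

By Remark 1, this range of $B$ covers all possible values of $W$ and $\Phi$ up to a factor of three.

## 4. Proof of Results

### 4.1. Outline of the Proofs and Key Lemmas

For the upper bounds we fix an arbitrary schedule, bound the regret in terms of its $\Delta$ and $S$, and take an infimum at the end. For Theorem 1, the main step shows that bisecting a gap far from $\mu^*$ must be paid for by the learners' regret or by the shortfall. For Theorem 3, we use a potential function of the inventory imbalance. The following lemmas are proved in Appendix B.

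**Lemma 1.** *Under the conditions of Corollary 1, there is a learner with regret $O\big((T^{2/3}+V^{1/4}T^{3/4})\sqrt{\log T}\big)$.*

**Lemma 2.** *Assume A1–A4 and let $c_t^D=c_t(p_t^D)$. There is $\kappa>0$, depending only on $A$ and the constants in A1–A4, such that:*

*(i) $\ell_t(p)\ge\kappa\|c_t(p)-c_t^D\|^2$ for all $p\in\Omega_p$, and $\Delta_t\ge\kappa\|c_t^\circ-c_t^D\|^2$ for every schedule;*

*(ii) $\max_{p\in Q}g_t(p,\mu)\ge g_t(p_t^D,\mu)+\kappa\|\mu-\mu^*\|^2$ for all $\mu\in\mathcal M$.*

**Lemma 3.** *Assume A1–A4 and let $\mu\in\mathcal M$. On $n$ consecutive periods in which demand has variation $V'$, $Track(\mu)$ satisfies*
$$\mathbb E\sum_t\Big[\max_{p\in Q}g_t(p,\mu)-g_t(p_t,\mu)\Big]\le O\big(\sqrt n+n/\sqrt H+HV'\big).$$

### 4.2. Proof of Theorem 1

We let LBA continue after the inventory is exhausted. Prices are at most $1$, so this overstates its revenue by at most $(\sum_tX_t-C)^+$. Let $\mu_t$ be the rung used in period $t$, and define
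$$G_t=q_t(\mu_t)-g_t(p_t,\mu_t)\ge0,\qquad G=\sum_tG_t,\qquad M=\max_t\Big|\sum_{i\le t}(X_i-c_i(p_i))\Big|.$$
Doob's inequality gives $\mathbb EM\le\sqrt T$.

A completed visit lasts at least $\sqrt T$ periods, so there are at most $\sqrt T$ of them. A completed phase has $\Gamma_j\le T$, so there are $O(\log T)$ phases. A phase creates at most $N+1$ learners and $2N+1$ gaps. Since $G_t=0$ on rung $1$,
$$\mathbb EG=O(R\log^2T).\tag{4}$$

**Step 1: Decomposing the regret.** Write $\tilde c_t=c_t^\circ+s_t=\rho_t+u_t$. Since $q_t(\mu_t)\ge r_t^\circ-\mu_t\tilde c_t$,
$$g_t(p_t,\mu_t)\ge r_t^\circ-\mu_t\tilde c_t-G_t.\tag{5}$$
Sum over $t$, and use $\mathbb E[\mu_tX_t]=\mathbb E[\mu_tc_t(p_t)]$ and $x^+=\max_{\nu\in\{0,1\}}\nu x$. This gives
$$\mathcal R^{LBA}\le\Delta+\mathbb EG+\mathbb E\sum_t\mu_tu_t+\mathbb E\max_{\nu\in\{0,1\}}\sum_t(\nu-\mu_t)(X_t-\rho_t).\tag{6}$$

**Step 2: Bounding the movement of the cost.** A gap of length $w$ is crossed at most $2/w$ times. Including the return to $0$ between phases, $\mu_t$ therefore travels at most $4N+3$ per phase. Summation by parts gives
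$$\sum_t\mu_tu_t=\sum_{t<T}S_t(\mu_t-\mu_{t+1})\le O(\bar S\log^2T).\tag{7}$$

**Step 3: Bounding the inventory term.** Fix $\nu\in\{0,1\}$ and a phase with threshold $\Gamma$. Replace the sum of $X_t-\rho_t$ over each completed visit by $\pm\Gamma$. This changes the last sum in (6) by at most $1$ per visit.

A visit that ends by crossing the gap $[a,b]$ upward now contributes $(\nu-a)\Gamma$. A visit that ends by crossing it downward contributes $(b-\nu)\Gamma$. Crossings of a gap alternate in direction. They therefore form at most $1/(b-a)$ pairs, each contributing $(b-a)\Gamma$, and at most one unpaired crossing. So each gap contributes at most $2\Gamma$.

A visit that ends by staying at $0$ contributes $-\nu\Gamma\le0$, and an unfinished visit contributes at most $\Gamma$. The total for the phase is thus at most $(4N+3)\Gamma$. If $\Gamma^*$ is the last threshold used, summing over phases gives
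$$\max_\nu\sum_t(\nu-\mu_t)(X_t-\rho_t)\le2(4N+3)\Gamma^*+\sqrt T.\tag{8}$$

**Step 4: Bounding the last threshold.** By (3), $g_t(p_t,\mu^*)\le q_t(\mu^*)=r_t^\circ-\mu^*\tilde c_t+\Delta_t$. Subtracting (5) gives
$$(\mu_t-\mu^*)\big(c_t(p_t)-\tilde c_t\big)\le G_t+\Delta_t.\tag{9}$$

Consider a completed phase with threshold $\Gamma>2M+2\bar S$. Call a gap of length $w$ *far* if its distance from $\mu^*$ is at least $w$. Gaps are dyadic intervals, so at most three of each length are not far. A bisected gap has $2/w\le\sqrt T$, which allows at most $\frac12\log_2T$ lengths. Hence at least $N/2$ of the $N$ bisected gaps are far.

Suppose that a far bisected gap $[a,b]$ of length $w$ lies above $\mu^*$. It was crossed upward exactly $1/w$ times. During each of the corresponding visits, $\mu_t-\mu^*=a-\mu^*\ge w$ and
$$\sum_t\big(c_t(p_t)-\tilde c_t\big)=\sum_t(X_t-\rho_t)-\sum_t\big(X_t-c_t(p_t)\big)-\sum_tu_t\ \ge\ \Gamma-2M-2\bar S.$$
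By (9), the sum of $G_t+\Delta_t$ over these $1/w$ visits is at least $\Gamma-2M-2\bar S$. If the gap lies below $\mu^*$, its downward crossings give the same conclusion.

Different gaps use different visits, and $G_t+\Delta_t\ge0$ for all $t$. Therefore
$$\tfrac N2(\Gamma-2M-2\bar S)\le G+\Delta.$$
This is also true when $\Gamma\le2M+2\bar S$. Since $\Gamma^*$ is either $\sqrt T$ or twice the threshold of a completed phase,
$$N\Gamma^*\le N\sqrt T+4N(M+\bar S)+4(G+\Delta).\tag{10}$$

Substituting (4), (7), (8) and (10) into (6) gives
$$\mathcal R^{LBA}=O\big(\Delta+(\bar S+R)\log^2T+\sqrt T\log T\big).$$
Taking the infimum over schedules completes the proof. $\square$

### 4.3. Proof of Theorem 2

**Part (i).** Put $\rho=(\frac14,\frac14)$, $a=\frac1{16}$, $h=\lfloor B\rfloor$ and $n=\lfloor T/(2h)\rfloor$. We specify a *potential demand* in each period. Actual demand equals potential demand with the shut-off coordinates set to zero.

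The season begins with $n$ blocks of $2h$ periods. In any remaining periods the potential demand is $\rho$. A block is determined by a sign $\omega$ and a unit vector $v$ with $v_1+v_2>0$. Choose $i$ with $v_i>0$, and let
$$p'=1-\frac{a(v_1+v_2)}{\frac14+av_i}\in\big[\tfrac12,1\big).$$
In the first half of the block, the potential demand is $\rho+av$ if $p_i\le p'$ and $\rho-av$ otherwise. In the second half it is $\rho+\omega av$ at all prices.

*The clairvoyant.* Take $\mu^*=(\frac12,\frac12)$. In the first half of a block, posting $(1,1)$ and lowering only $p_i$ to $p'$ both give profit $\frac14-\frac a2(v_1+v_2)$. In all other periods, posting $(1,1)$ gives profit at least $\frac14-\frac{\sqrt2}{32}$. These choices are optimal among finite prices. Shutting off a product gives profit at most $\frac12(\frac14+a)=\frac5{32}$, and so incurs $\ell_t\ge\frac1{25}$.

The clairvoyant selects demand $\rho-\omega av$ in the first half of each block. This maximizes profit in every period and uses exactly $C$. So it solves (1) with shadow price $\mu^*$. It returns to the plan after each block, which gives $W\le ah\le B$.

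*The policy.* We choose the blocks one after another, starting from $Z_0=0$. Given $Z_{k-1}$, choose an allowed unit vector $v^k$ with $|\langle v^k,Z_{k-1}\rangle|\le ah/8$. This is possible in the plane.

Give each period in the first half of block $k$ the value $+1$ if $p_i\le p'$ and $-1$ otherwise. Let $\theta_k\in[-1,1]$ be the expected average of these values under the policy. It does not depend on $\omega_k$ or on later blocks. Let $\omega_k=1$ if $\theta_k\ge0$ and $\omega_k=-1$ otherwise, and put
$$Z_k=Z_{k-1}+(\theta_k+\omega_k)\,ah\,v^k.$$
The construction uses only expectations, so it defines a fixed demand sequence. Since $|\theta_k+\omega_k|\ge1$, we have $\|Z_k\|^2\ge\|Z_{k-1}\|^2+\frac34a^2h^2$. Hence $\|Z_n\|=\Omega(\sqrt{TB})$.

The expected total potential demand is $C+Z_n$. Let $I$ be the leftover inventory, and let $N_0$ be the number of periods in which some product is shut off. Such a period suppresses demand of norm at most $1$, so $\|Z_n\|\le\mathbb E\|I\|_1+\mathbb EN_0$. By (2),
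$$\mathcal R^\pi\ge\tfrac1{25}\mathbb EN_0+\tfrac12\mathbb E\|I\|_1\ge\tfrac1{25}\|Z_n\|.$$

**Part (ii).** Let $\eta=(TB)^{-1/2}$ and $\mu_1=0$. Post a price that maximizes $g_t(\cdot,\mu_t)$ to within $1/T$. Let $\mu_{t+1}$ be the projection of $\mu_t+\eta(AD_t-\rho_t)$ onto $[0,1/\underline\rho]^m$. Stop after the period $\tau$ in which some resource $i$ is exhausted, with $\tau=T$ if none is. As in (5),
$$\mathcal R^\pi\le\Delta+1+\mathbb E\sum_{t\le\tau}\langle\mu_t,u_t\rangle+\mathbb E\Big[\sum_{t\le\tau}\langle\mu_t,\rho_t-AD_t\rangle+T-\tau\Big].$$
Summation by parts bounds the first sum by $O(\bar S(1+\eta T))$.

For every $\mu$ in the box, telescoping $\|\mu_t-\mu\|^2$ as in [29] gives
$$\sum_{t\le\tau}\langle\mu_t-\mu,\rho_t-AD_t\rangle\le O(1/\eta+\eta T).$$
Take $\mu=0$ if $\tau=T$, and $\mu=e_i/\underline\rho$ otherwise. In both cases $\sum_{t\le\tau}\langle\mu,\rho_t-AD_t\rangle\le-(T-\tau)$. The regret is therefore $O(B+\eta TB+1/\eta)=O(\sqrt{TB})$. $\square$

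### 4.4. Proof of Theorem 3

ASA is admissible, because an epoch uses at most $n_k$ units of each resource. Let $w_k=\min(b_k,T-b_k)$. By symmetry $n_k=n_{2J-k}$, and the weights $n_j$ appearing in $\mathcal Q_k$ sum to $w_k$.

Since $\epsilon a_k\ge2$ and $\epsilon\le1/10$, we have $\frac12\epsilon a_k\le n_k\le\frac32\epsilon a_k$ for $1\le k<J$, and $\epsilon a_J\le n_J\le5\epsilon a_J$. It follows that, for every epoch $k$,
$$\epsilon w/3\le n_k\le5\epsilon w\qquad\text{for }w\in\{w_k,w_{k+1}\}.\tag{11}$$
In particular, adjacent epochs differ in length by a factor of at most $15$.

Let $h$ be the epoch at whose start selling stops, with $h=2J$ if all epochs are completed. Put $\tau=T-b_h$ and $y_k=\mu_k-\mu^*$, and define the potential
$$\psi_k(Y)=\max_{\mu\in\mathcal M}\{\langle\mu-\mu^*,Y\rangle-\mathcal Q_k(\mu)\}.$$

**Step 1: One epoch.** Fix $k<h$. With sums taken over epoch $k$, define
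$$\mathcal L_k=\sum\ell_t(p_t),\qquad\mathcal G_k=\sum\Big[\max_{p\in Q}g_t(p,\mu_k)-g_t(p_t,\mu_k)\Big],$$
$$x_k=\sum\big(c_t(p_t)-c_t^D\big),\qquad U_k=\sum\big(c_t^D-c_t^\circ+u_t\big),\qquad\xi_k=\sum\big(AD_t-c_t(p_t)\big).$$
Then $Y_{k+1}=Y_k+z_k-\sum s_t$, where $z_k=x_k+U_k+\xi_k$.

For $\mu\ge0$, (3) gives $-\langle\mu-\mu^*,s_t\rangle\le\Delta_t$. Also, $\mathcal Q_k$ is $2\beta w_k$-strongly convex. Hence
$$\psi_k(Y_{k+1})\le\psi_k(Y_k)+\langle y_k,z_k\rangle+\frac{\|z_k\|^2}{4\beta w_k}+\sum\Delta_t.\tag{12}$$

The price $p_t^D$ maximizes $g_t(\cdot,\mu^*)$, so
$$g_t(p_t^D,\mu_k)-g_t(p_t,\mu_k)=\ell_t(p_t)+\langle y_k,c_t(p_t)-c_t^D\rangle.$$
Lemma 2(ii) therefore gives $\langle y_k,x_k\rangle\le\mathcal G_k-\mathcal L_k-\kappa n_k\|y_k\|^2$. Young's inequality gives $\langle y_k,U_k\rangle\le\frac\kappa2n_k\|y_k\|^2+\|U_k\|^2/(2\kappa n_k)$.

By Lemma 2(i), $\|x_k\|^2\le n_k\mathcal L_k/\kappa$. Using (11) and $\epsilon\le\beta\kappa/8$, we get
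$$\frac{\|z_k\|^2}{4\beta w_k}\le\frac{\mathcal L_k}2+\frac{\kappa}{2n_k}\big(\|U_k\|^2+\|\xi_k\|^2\big).$$
Substituting these bounds into (12) yields
$$\psi_k(Y_{k+1})-\psi_k(Y_k)\le-\frac{\mathcal L_k}2-\frac\kappa2n_k\|y_k\|^2+E_k,\tag{13}$$
where
$$E_k=\mathcal G_k+\langle y_k,\xi_k\rangle+\sum\Delta_t+\Big(\kappa+\frac1\kappa\Big)\frac{\|U_k\|^2+\|\xi_k\|^2}{n_k}.$$

**Step 2: Changing the anchors.** For $k\le J$ we have $\mathcal Q_{k+1}\ge\mathcal Q_k$, so $\psi_{k+1}\le\psi_k$. For $k>J$ one anchor is released, and
$$\psi_{k+1}(Y_{k+1})\le\psi_k(Y_{k+1})+\beta n_k\|\mu_{k+1}-\mu_{2J-k}\|^2.$$
By (11), the added terms with $k+1<h$ sum to at most $32\beta\sum_{k<h}n_k\|y_k\|^2$. Since $\beta\le\kappa/64$, the negative terms in (13) absorb them. The term with $k+1=h$ is at most $\beta m\Lambda^2n_{h-1}\le\tau$.

Finally, $\psi_1(Y_1)=O(1)$ because $b_1=O(1)$. With $\mathcal L=\sum_{k<h}\mathcal L_k$, we conclude that
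$$\psi_h(Y_h)+\tfrac12\mathcal L\le\sum_{k<h}E_k+\tau+O(1).\tag{14}$$

**Step 3: From the potential to regret.** The leftover inventory is $\sum_{t>b_h}\rho_t-Y_h$, and a period with all products shut off has $\ell_t\le1$. So (2) gives
$$\mathcal R^{ASA}\le\mathbb E\big[\mathcal L-\langle\mu^*,Y_h\rangle+(1+1/\underline\rho)\tau\big]+O(1).\tag{15}$$

If $h<2J$, some resource $i$ has fewer than $n_h\le5\epsilon\tau$ units left. Then $Y_{h,i}\ge\underline\rho\tau/2$, and we set $\mu'=\Lambda e_i$. If $h=2J$, then $\tau=b_1=O(1)$, and we set $\mu'=0$. In both cases
$$\langle\mu',Y_h\rangle\ge(5+1/\underline\rho)\tau-O(1).$$
On $\mathcal M$ we have $\mathcal Q_h\le\beta m\Lambda^2w_h\le\tau$. Evaluating the maximand of $\psi_h$ at $(\mu^*+\mu')/2$ gives $\psi_h(Y_h)\ge\frac12\langle\mu'-\mu^*,Y_h\rangle-\tau$. Together with (14) and (15), this shows
$$\mathcal R^{ASA}\le2\,\mathbb E\sum_{k<h}E_k+O(1).$$

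**Step 4: Bounding the errors.** Given $\vartheta$, the event $\{k<h\}$ and the vector $y_k$ are determined before epoch $k$. The terms $\langle y_k,\xi_k\rangle$ therefore have mean zero. Each term $\|\xi_k\|^2/n_k$ has conditional mean at most $m$, so these terms contribute $O(\log T)$.

By Lemma 2(i) and (11),
$$\sum_{k<h}\frac{\|U_k\|^2}{n_k}=O\Big(\Delta+\sum_{k=1}^{2J}\frac{\|S_{b_k}\|^2}{w_k}\Big).$$
A period $2\le t\le T/2$ is a boundary only if some $a_k\in(t-1,t]$. This has probability at most $\log\frac t{t-1}/\log(1+\epsilon)=O(1/t)$. Period $1$ is never a boundary, and the second half of the season is symmetric. The last sum thus has expectation $O\big(\sum_t\|S_t\|^2/\min(t,T-t)^2\big)$.

Taking the infimum over schedules gives
$$\mathcal R^{ASA}\le2\,\mathbb E\sum_{k<h}\mathcal G_k+O(\Phi+\log T).$$
For the informed seller, $\mathcal G_k=0$. Otherwise apply Lemma 3 in each epoch. The epoch lengths are geometric on both sides of the middle, so $\sum_k\sqrt{n_k}=O(\sqrt T)$. Hence
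$$\mathbb E\sum_{k<h}\mathcal G_k\le O\big(\sqrt T+T/\sqrt H+HV\big)=O\big(\sqrt T+V^{1/3}T^{2/3}\big).\qquad\square$$

## 5. Conclusion and Future Work

Bisection survives non-stationary demand when it is applied to the shadow price. With one resource, the cost of not knowing the future is linear in the cumulative planning error, up to logarithms. With two resources and general cross-price effects it is $\sqrt{TW}$. Under A1–A4 it falls to $\Phi$ on any fixed network.

Several questions remain. Our learners use a known variation bound, and we have not optimized the logarithms in Theorem 1 or the dependence on network size in Theorem 3. The proof of Theorem 2 also relies on cross-price effects. We do not know whether a bound linear in $W$ holds without curvature on a fixed network with independent product demands.

## Appendix A: Proof of Theorem 4

It suffices to prove the term $B$ and the remaining terms on separate instances.

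For part (ii), fix a smooth $\chi$ supported on $[-1,1]$, with $|\chi|,|\chi'|,|\chi''|\le1$ and $\chi(x)=\gamma x$ on $[-\frac12,\frac12]$ for some $\gamma>0$. For $\lambda_0\in\{\frac14,\frac12\}$ and $\eta$ below a small absolute constant, put
$$\phi^\pm(\lambda)=\lambda(1-\lambda)\pm\eta^2\chi\big((\lambda-\lambda_0)/\eta\big).$$
Then $(\phi^\pm)''\le-1$. The price $\phi^\pm(\lambda)/\lambda$ decreases from $1$ to $0$ on $[0,1]$, with slope $-1+O(\eta)$ and bounded second derivative. Its inverse $\lambda^\pm(p)$ is within $5\eta^2$ of $1-p$ and satisfies A1 and A2. In the instances below, A3 and A4 hold with $Q=[\frac18,\frac78]$ and $\underline\rho=\frac14$.

### A.1. The cost of not knowing the future

Let $C=T/4$ and $B>0$. We use two instances, marked $+$ and $-$, that agree in the first half of the season. A policy's first-half prices then have the same law in both.

*Part (i).* Let $a=B/(8T)$. In the first half, demand is $\frac14+a$ for $p\le1/(1+4a)$ and $\frac14-a$ at higher finite prices. In the second half it is $\frac14\pm a$ at all finite prices. The variation is $2a\le V$.

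Selling at rate $\frac14\mp a$ and then at rate $\frac14\pm a$ uses exactly $C$. It maximizes profit at cost $\frac34$ in instance $+$, and at cost $\frac14$ in instance $-$. So it is optimal, these costs are shadow prices, and $W\le aT/2\le B$. In the first half, every price satisfies
$$\ell^+(p)+\ell^-(p)\ge q_1(\tfrac34)+q_1(\tfrac14)-2q_1(\tfrac12)=a/2.$$
By (2), the two regrets sum to at least $aT/4=\Omega(B)$.

*Part (ii).* Let $\lambda_0=\frac14$, let $\eta^2$ be a small constant times $B/T$, and put $a=\gamma\eta/4$. Demand is $1-p$ in the first half and $\lambda^\pm$ in the second. The variation is at most $5\eta^2\le V$.

The rates $\frac14\mp a$ and $\frac14\pm a$ use exactly $C$ and have the same marginal revenue $\frac12\pm2a$, so they are optimal. They give $|S_t|=a\min(t,T-t)$, so $\Phi\le a^2T\le B$. In the first half, $\ell^\pm=(\lambda-\frac14\pm a)^2$, and hence $\ell^++\ell^-\ge2a^2$. The two regrets sum to at least $a^2T=\Omega(B)$.

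### A.2. The cost of learning the present

These constructions follow [4, 18]. Let $C=T$, so that $\mu^*=0$ and $W=\Phi=0$. Split the season into blocks of length $h$, the last possibly shorter. Draw a demand function independently for each block, and condition on the history before a block. We bound the average regret from below, which implies the bound for some fixed sequence.

*Part (i).* Let $h=\min\{T,\lceil(T/V)^{3/4}\rceil\}$, $n=\lceil4h^{1/3}\rceil$ and $x_i=\frac12+\frac i{2n}$. The base curve equals $\frac12$ on $[0,\frac12]$ and $1/(4x_i)$ on the cell $(x_{i-1},x_i]$. Curve $i$ raises the value on cell $i$ to $1/(4x_{i-1})$. Choose $i$ uniformly from $\{1,\dots,n\}$. The variation is at most $(\lceil T/h\rceil-1)/(2n)\le V$.

Under curve $i$, any price outside cell $i$ loses at least $1/(8n)$. One observation in cell $i$ contributes at most $2/n^2$ to the Kullback–Leibler divergence of the base law from the law under curve $i$, and other observations contribute nothing. Averaged over $i$, the divergence in a block is therefore at most $2h/n^3$. By Pinsker's inequality, a given period's price lies in the correct cell with probability at most $1/n+\sqrt{h/n^3}\le\frac12$. The regret is at least $T/(16n)=\Omega(T^{2/3}+V^{1/4}T^{3/4})$.

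*Part (ii).* Let $h=\min\{T,\lceil(T/V)^{2/3}\rceil\}$ and $\lambda_0=\frac12$, and let $\eta$ be a small constant times $h^{-1/4}$. Choose $\lambda^+$ or $\lambda^-$ with equal probability. The variation is at most $10\eta^2(\lceil T/h\rceil-1)\le V$.

The optimal rates are $\frac12\pm\gamma\eta/2$, so every price has
$$\ell^+(p)+\ell^-(p)\ge\tfrac14(\gamma\eta-10\eta^2)^2=\Omega(\eta^2).$$
The curves differ only where both are near $\frac12$, so the divergence in a block is $O(h\eta^4)$. For a small enough constant in $\eta$, the two laws are within total variation distance $\frac12$. Each period then loses $\Omega(\eta^2)$ on average, and the regret is $\Omega(T/\sqrt h)=\Omega(\sqrt T+V^{1/3}T^{2/3})$. $\square$

## Appendix B: Proof of Key Lemmas

### B.1. Proof of Lemma 1

We use the following result [7, Theorem 3.1]. With $k$ arms, $h$ rounds and rewards in a fixed interval of length one, Exp3 has expected regret at most $\sqrt{2hk\log k}$ against each fixed arm, even if the rewards depend on the past.

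Let $h=\min\{T,\lceil(T/V)^{3/4}\rceil\}$ and $n=\lceil h^{1/3}\rceil$. Run Exp3 on the prices $\{0,\frac1n,\dots,1,\infty\}$, with realized profit in $[-\mu,1-\mu]$ as the reward. Restart it after every $h$ selected periods. For the analysis, pad an unfinished block with zero rewards.

In each block, compare with the best grid price for the block's first period. Its profit in that period is within $1/n$ of optimal. Indeed, rounding a price down does not reduce demand, and shut-off can be used if the rounded price is below $\mu$.

If demand varies by $v$ over the span of the block, this price is within $1/n+2v$ of optimal throughout the block. The spans are disjoint, so
$$R\le T/n+2hV+\lceil T/h\rceil\sqrt{2h(n+2)\log(n+2)}.$$
The choices of $h$ and $n$ give the claim. $\square$

### B.2. Proof of Lemma 2

By complementary slackness, $p_t^D$ maximizes $g_t(\cdot,\mu^*)$. By A1, the Jacobian $\mathcal J_t$ of $\lambda_t$ at $p_t^D$ has singular values at least $1/K$.

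(i) The image of $\lambda_t$ contains a neighborhood of $\lambda_t(p_t^D)$. This point is therefore a local, and hence global, maximizer of $\phi_t(\lambda)-\langle\mu^*,A\lambda\rangle$. Strong concavity gives $\ell_t(p)\ge\frac\sigma2\|\lambda_t(p)-\lambda_t(p_t^D)\|^2$, which proves the first claim.

The set of $(r,c)$ with $q_t(\mu^*)-r+\langle\mu^*,c\rangle\ge\kappa\|c-c_t^D\|^2$ is closed and convex. It therefore contains $\mathcal P_t$, which proves the second claim.

(ii) The gradient of $g_t(\cdot,\mu)$ at $p_t^D$ is $-\mathcal J_t^\top A^\top(\mu-\mu^*)$. It is bounded on $\mathcal M$, and by A4 its norm is at least a constant times $\|\mu-\mu^*\|$. Move from $p_t^D$ by a small fixed multiple of this gradient. By A3 the new price lies in $Q$, and by smoothness the profit rises by at least a constant times $\|\mu-\mu^*\|^2$. $\square$

### B.3. Proof of Lemma 3

Call the $H_i$ periods of iteration $i$ a batch. Let $f_i$ be the profit function $g_t(\cdot,\mu)$ in its first period, and let $\lambda$ be the demand function in that period. Let $v_i$ be the variation from that period to the first period of the next batch, or to the end of the run. Then $\sum_iv_i\le V'$.

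**Gradient error.** For $t$ in the batch, $\varphi=g_t(\cdot,\mu)-f_i$ has bounded Hessian and $|\varphi|=O(\min\{v_i,1\})$. Taylor's formula gives $\|\nabla\varphi(\hat p_i)\|=O(\min\{v_i,1\}/s+s)$ for $0<s\le\delta$. Optimizing over $s$ gives $\|\nabla\varphi(\hat p_i)\|^2=O(v_i)$.

For a complete batch, the finite differences have bias $O(\delta_i)$, and $\hat\nabla_i$ has variance $O(1/(H_i\delta_i^2))$. So $\varepsilon_i=\hat\nabla_i-\nabla f_i(\hat p_i)$ satisfies
$$\mathbb E\|\varepsilon_i\|^2=O(H_i^{-1/2}+v_i).$$

**Contraction.** The point $\hat p_{i+1}$ maximizes $\langle\hat\nabla_i,p-\hat p_i\rangle-L\|p-\hat p_i\|^2$ over $Q$. Applying smoothness and Young's inequality at $\hat p_{i+1}$ and at any $p\in Q$ gives
$$f_i(\hat p_{i+1})\ge f_i(p)-2L\|p-\hat p_i\|^2-\|\varepsilon_i\|^2/L.$$

Let $p^*$ maximize $f_i$ over $Q$, and put $x=\|\lambda(p^*)-\lambda(\hat p_i)\|$. By A3, some $p\in Q$ has $\lambda(p)=(1-\alpha)\lambda(\hat p_i)+\alpha\lambda(p^*)$. By A1 and A2,
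$$\|p-\hat p_i\|\le K\alpha x,\qquad f_i(p)\ge(1-\alpha)f_i(\hat p_i)+\alpha f_i(p^*)+\tfrac\sigma2\alpha(1-\alpha)x^2.$$
Our choice of $\alpha$ makes the last term at least $2LK^2\alpha^2x^2$. Replacing $f_i$ by $f_{i+1}$ changes values by $O(v_i)$. Hence $F_i=\mathbb E[\max_Qf_i-f_i(\hat p_i)]$ satisfies
$$F_{i+1}\le(1-\alpha)F_i+O(H_i^{-1/2}+v_i),\qquad F_0=O(1).$$

**Summation.** We have $H_i\le2(1+\alpha)^{i-j}H_j$ for $j\le i$, and $(1-\alpha)\sqrt{1+\alpha}<1$. Iterating the recursion gives
$$F_i=O\Big(H_i^{-1/2}+\sum_{j<i}(1-\alpha)^{i-1-j}v_j\Big).$$
The perturbations are symmetric, so each period of batch $i$ loses at most $F_i+O(\delta_i^2+v_i)$ in expectation. The total loss is at most $O(\sum_i\sqrt{H_i}+HV')$, where the sum is over the batches begun. Batch lengths grow geometrically until they reach $H$, so $\sum_i\sqrt{H_i}=O(\sqrt n+n/\sqrt H)$. $\square$
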